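# Recovering hierarchical Tucker and Tensor-Train tensors from their derivatives, and a self-correcting dynamical approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical approximation in the hierarchical Tucker (HT) or Tensor Train (TT) format discards the part of the time derivative that is normal to the approximation manifold. We ask what this residual reveals about the position of the tensor. In contrast to matrices, one generic tangent tensor determines its base point up to a scalar factor. We prove this for all HT formats of order $d\ge3$ whose mode sizes are at least twice the leaf ranks, with the single exception of order three and rank $(2,2,2)$. We also prove it for TT formats with mode size $n\ge2$ and ranks $\min(k,n^l,n^{d-l})$, once $d\ge2\lceil\log_n2k\rceil+2$. The base point solves a linear system, and the residual at one instant gives a global bound for the angle error.

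We then feed the residual back into the differential equation. Let the data be a curve on the manifold, with bounded speed and singular values bounded below, plus a perturbation whose derivative is at most a small $\varepsilon$. If the tangent spaces along the curve keep turning, the corrected flow forgets small initial errors exponentially and tracks the curve with error $O(\varepsilon)$ for all time. The uncorrected flow can always be driven to an error of order $\sqrt\varepsilon$. For periodic curves the turning condition is necessary for every method that is exact on the manifold.

**Key words.** Dynamical low-rank approximation, hierarchical Tucker format, Tensor Train format, identifiability, a posteriori estimates, long-time error.

**AMS subject classifications.** 15A69, 65F99, 65L05, 93B07

## 1. Introduction

Let $\mathcal M$ be a manifold of tensors of fixed HT or TT rank in $\mathcal V=\mathbb R^{n_1\times\cdots\times n_d}$, and let $P_Y$ be the orthogonal projector onto its tangent space $\mathcal T_Y$ at $Y$. The dynamical approximation of a time-dependent tensor $A(t)$ solves

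$$\dot Y=P_Y\dot A,\qquad Y(0)\in\mathcal M. \tag{1.1}$$

It was introduced for matrices by Koch and Lubich [9] and analyzed for the HT and TT formats by Lubich, Rohwedder, Schneider and Vandereycken [11]. One of their results concerns data of the form

$$A(t)=X(t)+E(t),\qquad X(t)\in\mathcal M,\qquad \|\dot X\|\le\mu,\qquad \|\dot E\|\le\varepsilon . \tag{1.2}$$

If $Y(0)=X(0)$ and the nonzero singular values of the unfoldings of $X$ stay above $\rho$, then $\|Y-X\|\le2t\varepsilon$ up to times of order $\rho/\sqrt{\mu\varepsilon}$ [11, Theorem 5.2]. The proof rests on an upper bound for $\|P_X-P_Y\|$ in terms of $\|X-Y\|$.

Equation (1.1) sees only the velocity $\dot A$, and it throws away $(I-P_Y)\dot A$. But on a curved manifold a velocity that is tangent at $X$ will usually not be tangent at a wrong point $Y$. This suggests a converse question: *does the velocity of an HT or TT tensor determine its position, and can the discarded residual be used to undo errors?* We answer it in three parts.

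(i) For matrices of rank at least two, even the whole tangent space leaves the base point undetermined. For the tensor formats in Theorems 4.2 and 4.4, one generic tangent tensor determines it up to scale. For HT formats whose mode sizes are at least twice the leaf ranks, we characterize the exceptional base points exactly.

(ii) The residual at a single instant bounds the angle between $Y$ and $X$, however far apart they are (Theorem 3.3). The bound involves two numbers that are computed from $\dot A$ and are positive in the generic cases of (i) when $\varepsilon$ is small.

(iii) An explicit feedback term replaces the bound $2t\varepsilon$ by a bound $O(\varepsilon)$ for all $t\ge0$, provided that $\varepsilon$ and the initial error are small and the tangent spaces along $X$ keep turning (Theorem 5.2). This part holds for matrices too. No such bound is true for (1.1), and for periodic curves the turning condition cannot be dropped.

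Work since [11] has sharpened the upper curvature bounds [1, 4] and has produced error bounds for integrators that are independent of small singular values [7, 8]. These bounds propagate the initial error and accumulate the residual. The same holds for the stability estimate in [1], unless decay is supplied by the underlying differential equation. Fixed random sketches give approximations of parameter-dependent matrices without drift [10], but they need the values $A(t)$, or equivalently $A(0)$ in addition to $\dot A$. I know of no earlier result that extracts the position from the derivative in these formats, beyond the case of rank one.

Several ingredients come from elsewhere. Tangent tensors to the rank-one manifold are well understood; see [2]. The analogue of (i) for a sum of two Tucker tensors is the uniqueness of block term decompositions [3]. The space $\mathcal A_L(X)$ of Section 4 is the centroid, or 111-algebra, of a tensor [6, 15]. The turning condition and its use over time windows are modeled on persistent excitation in adaptive control [12].

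Section 2 collects facts on the two formats. Section 3 derives the linear system and the error estimate, and Section 4 decides when they apply. Section 5 treats the long-time behavior, and Section 6 contains comments on implementation and examples.

## 2. The HT and TT manifolds

**2.1. Prerequisites.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $Z^+$ for the pseudoinverse. Angles are taken between lines, so that $\sin\angle$ satisfies the triangle inequality.

For $\tau\subset\{1,\dots,d\}$, let $X^{(\tau)}$ be the unfolding of $X$ whose rows are indexed by the modes in $\tau$. For a matrix $a$, let $a\cdot_\tau X$ be the tensor with unfolding $aX^{(\tau)}$. This operation does not increase the rank of $X^{(\sigma)}$ if $\tau\subset\sigma$ or $\tau\cap\sigma=\emptyset$.

Let $\mathcal E$ consist of the non-root nodes of a binary dimension tree (HT), or of the sets $\{1,\dots,l\}$ with $1\le l<d$ (TT). Any two members are nested or disjoint. Put $m=|\mathcal E|$, fix positive ranks $k_\tau$ that are attained by some tensor, and let

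$$\mathcal M=\{X\in\mathcal V:\operatorname{rank}X^{(\tau)}=k_\tau\text{ for all }\tau\in\mathcal E\},\qquad \rho(X)=\min_{\tau\in\mathcal E}\sigma_{k_\tau}(X^{(\tau)}).$$

This is a smooth embedded submanifold of $\mathcal V$, parametrized by cores of full rank, namely leaf matrices and transfer tensors or TT cores [5, 13]. Tangent tensors arise from variations of the cores. A property is *generic* if it holds outside a proper algebraic subset of the linear space of all cores and their variations.

**2.2. Tangent space and curvature.** Fix $Y\in\mathcal M$. Let $C_\tau$ and $R_\tau$ be the orthogonal projectors on $\mathcal V$ that project the columns and the rows of the $\tau$-unfolding onto the column and row space of $Y^{(\tau)}$. Put

$$N_\tau=(I-C_\tau)(I-R_\tau).$$

The kernel of $N_\tau$ is the tangent space at $Y^{(\tau)}$ of the matrices of rank $k_\tau$. The next two lemmas are variants of [11, Proposition 4.3 and Lemma 4.5] and of estimates in [1]. We include their short proofs.

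**Lemma 2.1.** *For all $Z\in\mathcal V$,*

$$\max_\tau\|N_\tau Z\|^2\le\|(I-P_Y)Z\|^2\le\sum_\tau\|N_\tau Z\|^2 .$$

*In particular, $\mathcal T_Y$ depends only on the column and row spaces of the unfoldings $Y^{(\tau)}$, $\tau\in\mathcal E$.*

*Proof.* The first inequality follows from $\mathcal T_Y\subset\ker N_\tau$. For the second, number the nodes $\tau_1,\dots,\tau_m$ with subsets before supersets. The projectors $C_j=C_{\tau_j}$ commute. With $\Pi_0=I$ and $\Pi_j=C_1\cdots C_j$ we have

$$Z=\Pi_mZ+\sum_jW_j+\sum_j\Pi_{j-1}N_jZ,\qquad W_j=\Pi_{j-1}(I-C_j)R_jZ .$$

The tensor $Y+t\Pi_mZ$ is fixed by all $C_i$, so its ranks are at most $k_\tau$.

The rows of $W_j^{(\tau_j)}$ lie in the row space of $Y^{(\tau_j)}$, so $W_j=a\cdot_{\tau_j}Y$ for some $a$. Hence the rank of $Y+tW_j$ at $\tau_i$ is at most $k_{\tau_i}$ for $i\ge j$. The same holds for $i<j$, because $C_i$ fixes $Y+tW_j$.

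All these lines therefore lie in $\mathcal M$ for small $t$, and $\Pi_mZ$ and the $W_j$ are tangent. The remaining terms lie in the mutually orthogonal ranges of $\Pi_{j-1}-\Pi_j$. ∎

**Lemma 2.2.** *For $X,Y\in\mathcal M$ and $\xi\in\mathcal T_X$,*

$$\|(I-P_Y)(X-Y)\|\le\frac{\sqrt m}{\rho(X)}\|X-Y\|^2,\qquad \|(I-P_Y)\xi\|\le\frac{\sqrt{2m}}{\rho(X)}\|X-Y\|\,\|\xi\| .$$

*Proof.* Fix $\tau$ and identify tensors with their $\tau$-unfoldings. Put $D=X-Y$, $C^\perp=I-YY^+$ and $R^\perp=I-Y^+Y$. Then $C^\perp X=C^\perp D$ and $XR^\perp=DR^\perp$. From $X=XX^+X$ we get

$$C^\perp DR^\perp=C^\perp DX^+DR^\perp .$$

With $\xi'=(I-XX^+)\xi$ we have $\xi=XX^+\xi+\xi'X^+X$, and therefore

$$\begin{aligned}C^\perp\xi R^\perp&=C^\perp(DX^+\xi+\xi'X^+D)R^\perp\\&=C^\perp(DX^+\xi+\xi X^+D-DX^+\xi X^+D)R^\perp .\end{aligned} \tag{2.1}$$

Use $\|XX^+\xi\|+\|\xi'\|\le\sqrt2\|\xi\|$ in the first line of (2.1), and apply Lemma 2.1. ∎

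## 3. A linear system for the base point

Tangency of $\xi$ at $Y$ is a nonlinear condition on $Y$. We show that it implies linear conditions when the unfoldings of $\xi$ have their largest possible rank, $2k_\tau$.

**3.1. One unfolding.** In this subsection $Y$ is a matrix of rank $k$.

**Lemma 3.1.** *Let $\xi$ be tangent at $Y$ to the matrices of rank $k$. Then $\operatorname{rank}\xi\le2k$, with equality if and only if $(I-YY^+)\xi$ and $\xi(I-Y^+Y)$ both have rank $k$. In that case:*

*(i) the column and row spaces of $\xi$ contain those of $Y$;*

*(ii) $\nu=Y\xi^+$ is an endomorphism of the column space of $\xi$ with $\nu\xi=Y$, and both its range and its kernel equal the column space of $Y$.*

*In particular, $\operatorname{tr}(\xi^+Y)=0$.*

*Proof.* Let $Y=U\Sigma V^T$ be a reduced singular value decomposition. There are $\dot U,\dot V,M$ with $U^T\dot U=0$ and $V^T\dot V=0$ such that

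$$\xi=[U,\dot U]\begin{pmatrix}M&I\\I&0\end{pmatrix}[V,\dot V]^T,\qquad Y=[U,\dot U]\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}[V,\dot V]^T .$$

The middle factor of $\xi$ is invertible. This gives the rank statement and (i). In the basis $[U,\dot U]$, the map $\nu$ has the matrix

$$\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}\begin{pmatrix}0&I\\I&-M\end{pmatrix}=\begin{pmatrix}0&\Sigma\\0&0\end{pmatrix},$$

which gives (ii). ∎

Now let $Z$ be any matrix of the same size with $\sigma_{2k}(Z)>0$, and let $\hat Z$ be a best approximation to $Z$ of rank $2k$. Put $\Pi=\hat Z\hat Z^+$ and $\Pi'=\hat Z^+\hat Z$, and define the linear space

$$\mathcal K(Z)=\{V:\ V=\Pi V\Pi',\ \operatorname{tr}(\hat Z^+V)=0\}.$$

The distance to this space is given by

$$\operatorname{dist}(V,\mathcal K(Z))^2=\|V-\Pi V\Pi'\|^2+\frac{(\operatorname{tr}\hat Z^+V)^2}{\|\hat Z^+\|^2}. \tag{3.1}$$

**Lemma 3.2.** *With $r=\|(I-YY^+)Z(I-Y^+Y)\|$ and $s=\sigma_{2k}(Z)$,*

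$$\operatorname{dist}(Y,\mathcal K(Z))\le6\,\frac rs\,\|Y\| .$$

*Proof.* We may assume that $x=r/s<1/6$, since otherwise the bound is trivial. Let $\xi$ be the tangent part of $Z$ at $Y$. Then $\|Z-\xi\|=r$, so $\xi$ has rank $2k$ and $\|\xi^+\|_2\le1/(s-r)$. Moreover $\|Z-\hat Z\|\le r$, and hence $\Delta=\xi-\hat Z$ has norm at most $2r$.

By Lemma 3.1, $(I-\Pi)Y=(I-\Pi)\Delta\,\xi^+Y$. Thus

$$\|(I-\Pi)Y\|\le\frac{2x}{1-x}\|Y\|\le2.4\,x\|Y\|,$$

and the same bound holds for $Y(I-\Pi')$.

Next, $Y=\xi G\xi$ with $G=\xi^+Y\xi^+$, and $\operatorname{tr}(G\xi)=0$. Therefore $\operatorname{tr}(\hat Z^+Y)=\operatorname{tr}\big(G(\xi\hat Z^+\xi-\xi)\big)$. The identity

$$\xi\hat Z^+\xi-\xi=\Pi\Delta\Pi'-(I-\Pi)\Delta(I-\Pi')+\Delta\hat Z^+\Delta$$

bounds the norm of its left-hand side by $2r+4r^2/s$. Since $\|\hat Z^+\|\ge1/s$,

$$\frac{|\operatorname{tr}\hat Z^+Y|}{\|\hat Z^+\|}\le\frac{2x+4x^2}{(1-x)^2}\|Y\|\le4x\|Y\| .$$

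Insert these estimates in (3.1) and use $2\cdot2.4^2+4^2<36$. ∎

**3.2. Several unfoldings.** Fix a nonempty set $S\subset\mathcal E$. For $Z\in\mathcal V$ put

$$s(Z)=\min_{\tau\in S}\sigma_{2k_\tau}(Z^{(\tau)}).$$

If $s(Z)>0$, define the symmetric positive semidefinite operator $H_Z$ on $\mathcal V$ by

$$\langle V,H_ZV\rangle=\frac1{|S|}\sum_{\tau\in S}\operatorname{dist}\big(V^{(\tau)},\mathcal K(Z^{(\tau)})\big)^2 . \tag{3.2}$$

Let $w(Z)$ be a unit eigenvector for its smallest eigenvalue. Let $g(Z)^2$ be its second smallest eigenvalue, counted with multiplicity, with $g(Z)\ge0$. We call $Z$ *regular* (for $S$) if $s(Z)>0$ and $g(Z)>0$.

**Theorem 3.3.** *Let $Z$ be regular, and write $s,g,w$ for $s(Z),g(Z),w(Z)$. Then every $Y\in\mathcal M$ satisfies*

$$\sin\angle(Y,w)\le\frac6{gs}\|(I-P_Y)Z\| . \tag{3.3}$$

*In particular, if $Z\in\mathcal T_X$ for some $X\in\mathcal M$, then $X$ spans $\ker H_Z$, and for all $Y\in\mathcal M$,*

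$$\sin\angle(X,Y)\le\frac6{gs}\|(I-P_Y)Z\|\le\frac{6\|Z\|}{gs}\|P_X-P_Y\|_2 . \tag{3.4}$$

*So the only points of $\mathcal M$ at which $Z$ is tangent are the nonzero multiples of $X$.*

*Proof.* Lemmas 2.1 and 3.2 give

$$g^2\|Y\|^2\sin^2\angle(Y,w)\le\langle Y,H_ZY\rangle\le36s^{-2}\|Y\|^2\|(I-P_Y)Z\|^2 .$$

This is (3.3). If $Z\in\mathcal T_X$, the same chain with $Y=X$ shows that $H_ZX=0$, and hence $X\in\mathbb Rw$. Finally, $(I-P_Y)Z=(P_X-P_Y)Z$. ∎

Inequality (3.4) is a global converse to the curvature estimate. It also yields an a posteriori bound for the dynamical approximation. Let $Y$ solve (1.1) for data of the form (1.2). At any time at which $Z=\dot A(t)$ is regular, (3.3) applied to $X(t)$ and to $Y(t)$ gives

$$\sin\angle\big(X(t),Y(t)\big)\le\frac{6}{gs}\Big(\|\dot Y(t)-\dot A(t)\|+\varepsilon\Big).$$

Neither the initial error nor the history of $Y$ enters this bound.

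The scale cannot be read off from one velocity, because $\mathcal M$ is a cone. Two instants suffice, and no initial value is needed.

**Corollary 3.4.** *Assume (1.2) and $\|X\|\le M$. Let $\dot A(t_0)$ and $\dot A(t_1)$, $t_0<t_1$, be regular with $gs\ge\gamma>0$, and let their eigenvectors $w_0,w_1$ enclose an angle $\psi>0$. If $(\hat c_0,\hat c_1)$ minimizes $\|c_1w_1-c_0w_0-\int_{t_0}^{t_1}\dot A\,dt\|$, then*

$$\|\hat c_1w_1-X(t_1)\|\le\Big(t_1-t_0+\frac{18M}\gamma\Big)\frac{\varepsilon}{\sin\psi}.$$

*Proof.* By (3.3), $X(t_j)=c_jw_j+f_j$ with $\|f_j\|\le6M\varepsilon/\gamma$. The integral equals $c_1w_1-c_0w_0+f$, where $\|f\|\le(t_1-t_0+12M/\gamma)\varepsilon$. The least squares solution satisfies $|\hat c_1-c_1|\sin\psi\le\|f\|$. Adding $\|f_1\|$ gives the claim. ∎

## 4. Regular tangent tensors

For a family $S$ of sets of modes and a tensor $X$, let $\mathcal A_S(X)$ be the space of all $Z\in\mathcal V$ such that, for every $\tau\in S$, the column and row spaces of $Z^{(\tau)}$ are contained in those of $X^{(\tau)}$.

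Suppose that $\xi\in\mathcal T_X$ has $s(\xi)>0$. Then $\ker H_\xi$ is a subspace of $\mathcal A_S(\xi)$ that contains $X$. It does not contain $\xi$, which violates the trace conditions. Hence

$$s(\xi)>0\ \text{ and }\ \dim\mathcal A_S(\xi)\le2\quad\Longrightarrow\quad\xi\text{ is regular}. \tag{4.1}$$

**4.1. The HT format.** Let $L$ be the set of leaves. If $Z\in\mathcal A_L(X)$, then $Z=a_i\cdot_iX$ for every mode $i$, with suitable matrices $a_i$. Choosing one mode inside and one outside a nonempty proper set $\tau$ shows that

$$\mathcal A_L(X)\subset\mathcal A_{\{\tau\}}(X). \tag{4.2}$$

We say that $\xi\in\mathcal T_X$ *moves all leaves* if $(I-C_i)\xi$ has mode-$i$ rank $k_i$ for every leaf $i$, where $C_i$ is formed at $X$. Equivalently, all gauged variations of the leaf matrices have full column rank. If $n_i\ge2k_i$ for all $i$, this holds for almost every $\xi\in\mathcal T_X$.

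**Proposition 4.1.** *Let $d\ge3$ and $X\in\mathcal M$.*

*(i) If $\mathcal A_L(X)=\mathbb RX$, then every $\xi\in\mathcal T_X$ that moves all leaves is regular for $S=L$.*

*(ii) Otherwise there is a $Y\in\mathcal M\setminus\mathbb RX$ with $\mathcal T_Y=\mathcal T_X$.*

*Proof.* (i) We first check that $s(\xi)>0$. Let $j\ne i$. We have $(I-C_j)\xi=b\cdot_jX$, where $b$ is injective on the column space of $X^{(j)}$. This tensor therefore has mode-$i$ rank $k_i$. Since $(I-C_j)R_i=0$, the tensor $(I-R_i)\xi$ has mode-$i$ rank at least $k_i$, and hence exactly $k_i$. By Lemma 3.1, $\xi^{(i)}$ has rank $2k_i$.

Let $\nu_i$ be the endomorphism of Lemma 3.1 for mode $i$, and let $Z\in\mathcal A_L(\xi)$. There are unique endomorphisms $a_i$ of the column spaces of $\xi^{(i)}$ such that

$$Z=a_i\xi,\qquad X=\nu_i\xi\qquad\text{for all }i,$$

where each operator acts on the mode given by its index. Operators on different modes commute. For distinct $i,j,l$ we thus obtain

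$$a_i\nu_i\xi=a_i\nu_j\xi=\nu_ja_l\xi=a_l\nu_i\xi=\nu_ia_i\xi .$$

So $a_i$ commutes with $\nu_i$, and $Z'=a_iX=\nu_jZ=\nu_iZ$ does not depend on $i$.

From $Z'=a_iX$, the mode-$i$ rows of $Z'$ lie in the row space of $X^{(i)}$. From $Z'=\nu_iZ$, its columns lie in the column space of $X^{(i)}$. Hence $Z'\in\mathcal A_L(X)$, that is, $Z'=cX$.

Replacing $Z$ by $Z-c\xi$, we may assume that $a_i\nu_i=\nu_ia_i=0$. The range and the kernel of $\nu_i$ both equal the column space of $X^{(i)}$. So $a_i$ maps into that space and factors as $a_i=b_i\nu_i$. Then $Z=b_iX$ for all $i$, and $Z\in\mathcal A_L(X)=\mathbb RX$. We have shown that $\mathcal A_L(\xi)\subset\operatorname{span}\{\xi,X\}$, and (4.1) applies.

(ii) Take $Z\in\mathcal A_L(X)\setminus\mathbb RX$ and $Y=X+\lambda Z$ with small $\lambda\neq0$. By (4.2), all unfoldings of $Y$ have the same column and row spaces as those of $X$. Now apply Lemma 2.1. ∎

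For $d=2$ the space $\mathcal A_L(X)$ has dimension $k^2$, so the conclusion of (ii) holds for all matrices of rank $k\ge2$. In higher order only one format behaves in this way.

**Theorem 4.2.** *Let $\mathcal M$ be an HT manifold with $d\ge3$ and $n_i\ge2k_i$ at all leaves. Then a generic tangent tensor is regular for $S=L$, and so determines its base point up to scale, unless $d=3$ and the leaf ranks are $(2,2,2)$. In that case no tangent tensor determines its base point up to scale.*

*Proof.* By Proposition 4.1 we have to decide when $\mathcal A_L(X)=\mathbb RX$ holds generically.

Absorb the root matrix into a neighboring transfer tensor. Each remaining inner vertex splits the modes into three sets and carries a core $B$ of full multilinear rank. By (4.2), $\mathcal A_L(X)$ embeds in $\mathcal A_L(B)$. The same holds for the tensor of order four obtained by contracting two adjacent cores.

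For a tensor $B$ of full multilinear rank, $\mathcal A_L(B)$ is isomorphic to the solution space of $\alpha_1\cdot_1B=\alpha_2\cdot_2B=\cdots$. Having dimension one is thus a Zariski open condition, and one example per format suffices.

Suppose that some core has size $a\times b\times c\ne2\times2\times2$, ordered so that $a\le b\le c\le ab$. Describe it by $c$ linearly independent slices $B_l\in\mathbb R^{a\times b}$. An element of $\mathcal A_L(B)$ has slices $\alpha B_l=B_l\beta$, and we need $\alpha$ to be scalar. For $a=1$ there is nothing to prove. For $a\ge2$ we prescribe some slices and complete them to $c$ independent ones. Let $\mathbf 1$ be the vector of ones.

- If $a<b$, take $e_le_l^T$ for $l\le a$ and $\mathbf 1e_l^T$ for $a<l\le b$.
- If $a=b<c$, take $e_le_l^T$ for $l\le a$, and $\mathbf 1\mathbf 1^T$.
- If $a=b=c\ge3$, take $I$, a diagonal matrix $D$ with distinct entries, and the cyclic shift $J$.

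In the first two cases $e_1,\dots,e_a$ and $\mathbf 1$ are eigenvectors of $\alpha$. In the third, $\alpha=\beta$ commutes with $D$ and $J$. In all cases $\alpha$ is scalar and $B$ has full multilinear rank.

Suppose next that all cores have size $2\times2\times2$ and $d\ge4$. Two adjacent cores can be chosen so that their contraction is

$$B=\sum_{i,j=1}^2M_{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j,$$

where $M$ is invertible and has no zero entry. The equation $\alpha_1\cdot_1B=\alpha_2\cdot_2B$ forces $\alpha_1$ to be diagonal. The equation for the last two modes does the same for $\alpha_3$. Comparing coefficients in $\alpha_1\cdot_1B=\alpha_3\cdot_3B$ then shows that both are scalar.

Finally, let $d=3$ with a core of size $2\times2\times2$. Generically $B_1$ is invertible. The slices $B_2B_1^{-1}B_l=B_lB_1^{-1}B_2$, $l=1,2$, lie in the span of $B_1,B_2$ by the Cayley–Hamilton theorem. They define an element of $\mathcal A_L(B)$ that is not a multiple of $B$. By semicontinuity, $\dim\mathcal A_L(X)\ge2$ for every $X\in\mathcal M$, and Proposition 4.1(ii) applies. ∎

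**4.2. The TT format.** Here the mode sizes may be as small as two, and we use two nested unfoldings. Let $i<j$ and $S=\{\{1,\dots,i\},\{1,\dots,j\}\}$. Write $r_l$ for the TT ranks, with $r_0=r_d=1$. Collect the indices of the modes $i+1,\dots,j$ in $x$. Then a point $X$ and a tangent tensor $\xi$ have slices

$$X(\cdot,x,\cdot)=UG(x)V^T,\qquad \xi(\cdot,x,\cdot)=[U,\dot U]\begin{pmatrix}G(x)&\dot G(x)\\0&G(x)\end{pmatrix}[\dot V,V]^T, \tag{4.3}$$

where $G(x)\in\mathbb R^{r_i\times r_j}$ is the product of the intermediate cores.

**Proposition 4.3.** *Suppose that $[U,\dot U]$ and $[\dot V,V]$ have full column rank. Suppose also that the only matrices $a,b$ and scalars $c$ with*

$$aG(x)-G(x)b=c\,\dot G(x)\qquad\text{for all }x \tag{4.4}$$

*are $a=\lambda I$, $b=\lambda I$, $c=0$. Then $\xi$ is regular for $S$.*

*Proof.* Let $\Gamma(x)$ be the block triangular matrix in (4.3). The matrices $G(x)$ have full row rank when placed side by side and full column rank when stacked. The same then holds for $\Gamma(x)$, and so $s(\xi)>0$.

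Elements of $\mathcal A_S(\xi)$ correspond to pairs $(a,b)$ with $a\Gamma(x)=\Gamma(x)b$ for all $x$. What follows is the standard computation of the endomorphisms of a non-split self-extension. We go through the four blocks and use (4.4) each time.

- Block $(2,1)$ gives $a_{21}=cI$ and $b_{21}=cI$.
- Block $(1,1)$ reads $a_{11}G-Gb_{11}=c\dot G$. So $c=0$, $a_{11}=\lambda I$ and $b_{11}=\lambda I$.
- Block $(2,2)$ gives $a_{22}=\lambda'I$ and $b_{22}=\lambda'I$.
- Block $(1,2)$ reads $a_{12}G-Gb_{12}=(\lambda'-\lambda)\dot G$. So $\lambda'=\lambda$, and $a_{12},b_{12}$ are the same multiple of the identity.

Thus $\dim\mathcal A_S(\xi)=2$, and (4.1) applies. ∎

**Theorem 4.4.** *Let $\mathcal M$ be a TT manifold with all $n_l\ge2$. Suppose that for some $1\le i<j<d$,*

$$r_i=\dots=r_j=k,\qquad n_{i+1}\cdots n_j\ge3,\qquad r_{i-1}n_i\ge2k,\qquad n_{j+1}r_{j+1}\ge2k .$$

*Then a generic tangent tensor is regular for $S$. In particular, this holds for $n_l=n$ and $r_l=\min(k,n^l,n^{d-l})$ whenever*

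$$d\ge2\lceil\log_n2k\rceil+2 . \tag{4.5}$$

*If $n=2$ and $k\ge2$ is a power of two, then (4.5) is sharp: for smaller $d$, the tangent space at a generic point does not determine that point up to scale.*

*Proof.* The three hypotheses of Proposition 4.3 are Zariski open conditions on the cores and their variations. It suffices to satisfy each of them separately.

Since $r_{i-1}n_i\ge2k$, varying only core $i$ can give $[U,\dot U]$ full column rank. The same holds for $[\dot V,V]$ with core $j+1$.

For (4.4), give every intermediate core a slice equal to $I$. Place the matrices $D$ and $J$ from the previous proof in two further slices, in one core or in two different cores. This is possible because $n_{i+1}\cdots n_j\ge3$. Then $I$, $D$ and $J$ occur among the $G(x)$. Vary only the slice $D$, in the direction $I$. Equation (4.4) gives

$$a=b,\qquad aD-Da=cI,\qquad aJ=Ja .$$

Taking the trace shows that $c=0$, and then $a$ is scalar. For the special case take $i=\lceil\log_n2k\rceil$ and $j=d-i$.

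For sharpness let $n=2$ and $k=2^q$, so that (4.5) reads $d\ge2q+4$. If $d\le2q+1$, then $\mathcal M$ is open in $\mathcal V$. If $d=2q+2$, it is open in a manifold of matrices of rank $k\ge2$. In both cases the claim is clear.

If $d=2q+3$, all ranks are maximal except at $i=q+1$ and $j=q+2$, so $N_\tau=0$ at the other nodes. For generic $X$, the slices $UG(2)G(1)^{-1}G(x)V^T$ define an element of $\mathcal A_S(X)\setminus\mathbb RX$. We conclude as in Proposition 4.1(ii). ∎

## 5. Long-time approximation properties

In this section $\mathcal M$ is any HT or TT manifold, including the case of matrices. We assume (1.2) on $[0,\infty)$, where $X$ is continuously differentiable, $E$ is continuous and piecewise continuously differentiable, and

$$\rho(X(t))\ge\rho>0,\qquad \varepsilon\le\mu,\qquad\mu>0 . \tag{5.1}$$

We write $e=Y-X$ and $\delta=\|e\|$. On a bounded time interval, the tensors $Y\in\mathcal M$ with $\|Y-X(t)\|\le\rho/2$ form a compact set. Solutions of the equations below therefore exist as long as $\delta\le\rho/2$.

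**5.1. The uncorrected flow.** Equation (1.1) has no restoring force, whatever the curve $X$ is.

**Proposition 5.1.** *Let $K=2m\mu/\rho^2$, and let $Y$ solve (1.1).*

*(i) If $\dot E=0$, then $\delta(t)\ge\delta(0)/(1+Kt\delta(0))$ as long as $Y$ exists.*

*(ii) For every $0<\varepsilon\le\mu$ there is an $E$ with $\|\dot E\|\le\varepsilon$ such that the solution with $Y(0)=X(0)$ reaches $\delta=\frac12\sqrt{\varepsilon/K}$.*

*Proof.* We have $\dot e=P_Y\dot E-(I-P_Y)\dot X$, and Lemma 2.2 gives

$$|\langle e,(I-P_Y)\dot X\rangle|\le K\delta^3 .$$

For $\dot E=0$ it follows that $\dot\delta\ge-K\delta^2$, which proves (i).

For (ii), take $\dot E=\varepsilon X(0)/\|X(0)\|$ for a short time, so that $e$ becomes nonzero. From then on take $\dot E=\varepsilon e/\delta$. While $\delta\le\frac12\sqrt{\varepsilon/K}$, Lemma 2.2 gives $\|(I-P_Y)e\|\le\delta/2$. Hence $\dot\delta\ge\frac34\varepsilon-K\delta^2\ge\varepsilon/2$. ∎

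**5.2. The corrected flow.** For $Y\in\mathcal M$ and $Z\in\mathcal V$, let $W_\tau$ be the $\tau$-unfolding of the residual $N_\tau Z$ at $Y$. Define $F(Y,Z)=\sum_\tau F_\tau$ by

$$F_\tau^{(\tau)}=W_\tau\big((Y^{(\tau)})^+Z^{(\tau)}\big)^T+\big(Z^{(\tau)}(Y^{(\tau)})^+\big)^TW_\tau .$$

The tensor $P_YF$ is the direction of steepest descent of $Y\mapsto\frac12\sum_\tau\|N_\tau Z\|^2$ on $\mathcal M$. We replace (1.1) by

$$\dot Y=P_Y\big(\dot A+\kappa F(Y,\dot A)\big),\qquad \kappa=\frac{\rho}{8\sqrt m\,\mu}. \tag{5.2}$$

Apart from the constant $\kappa$, this equation uses only $Y$ and $\dot A$. Like (1.1), it is *exact*: if $A(t)\in\mathcal M$ for all $t$ and $Y(0)=A(0)$, then $Y=A$.

We say that the tangent spaces *turn* along $X$ if there are $h,\theta>0$ such that

$$\frac1h\int_t^{t+h}\|(I-P_{X(u)})V\|^2\,du\ge\theta^2\|V\|^2\qquad\text{for all }V\in\mathcal V,\ t\ge0 . \tag{5.3}$$

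**Theorem 5.2.** *Assume (1.2), (5.1) and (5.3), and put*

$$\alpha=\frac{\kappa\theta^2}h,\qquad \varepsilon_*=\frac{10^3\sqrt m\,h}{\alpha}\,\varepsilon .$$

*If $\|Y(0)-X(0)\|$ and $\varepsilon_*$ are at most $10^{-3}\alpha\rho/\sqrt m$, then the solution of (5.2) exists for all $t\ge0$ and satisfies*

$$\|Y(t)-X(t)\|\le2\max\Big\{\exp\Big(-\frac{\alpha t}{40h}\Big)\|Y(0)-X(0)\|,\ \varepsilon_*\Big\}.$$

*Proof.* (a) Taking $V\in\mathcal T_{X(t)}$ in (5.3) and using Lemma 2.2, we find $\theta\le\sqrt{2m}\,\mu h/\rho\le h/(4\kappa)$. Also $\theta\le1$. Hence $\alpha\le\theta/4\le1/4$.

(b) We derive two differential inequalities, valid while $\delta\le\rho/2$. Put $Z=\dot A$ and $v^2=\sum_\tau\|W_\tau\|^2$. Fix $\tau$ and use the notation of Lemma 2.2, so that $D=-e$. We have $\|Y^+\|_2\le2/\rho$ and $\|Z\|\le2\mu$. Thus $\|F_\tau\|\le8\mu\|W_\tau\|/\rho$, and so $\kappa\|F\|\le v$.

Lemma 2.1 gives $\|(I-P_Y)Z\|\le v$. Since

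$$\dot e=\dot E-(I-P_Y)Z+\kappa P_YF, \tag{5.4}$$

we obtain the first inequality,

$$\|\dot e\|\le\varepsilon+2v . \tag{5.5}$$

By the definition of $F_\tau$,

$$\langle D,F_\tau\rangle=\langle W_\tau,B_\tau\rangle,\qquad B_\tau=C^\perp(DY^+Z+ZY^+D)R^\perp .$$

For matrices of equal rank, Wedin's bound [14] states that

$$\|X^+-Y^+\|_2\le\tfrac{1+\sqrt5}2\|X^+\|_2\|Y^+\|_2\|X-Y\|_2,$$

which here is at most $4\delta/\rho^2$. Now $W_\tau=C^\perp(\dot X+\dot E)R^\perp$. Comparing $B_\tau$ with the second line of (2.1) for $\xi=\dot X$ gives

$$\|W_\tau-B_\tau\|\le\varepsilon+\frac{8\mu\delta^2}{\rho^2}+\frac{\mu\delta^2}{\rho^2}+\frac{4\delta\varepsilon}\rho\le3\varepsilon+\frac{9\mu\delta^2}{\rho^2}.$$

Summing over $\tau$,

$$\langle e,F\rangle\le-v^2+\sqrt m\,v\,(3\varepsilon+9\mu\delta^2/\rho^2).$$

Take the inner product of (5.4) with $e$ and use $\|(I-P_Y)e\|\le\sqrt m\,\delta^2/\rho$. This yields

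$$\begin{aligned}\langle e,\dot e\rangle&\le\varepsilon\delta+2v\|(I-P_Y)e\|+\kappa\langle e,F\rangle\\&\le\varepsilon\delta-\kappa v^2+\sqrt m\,v\,(3\kappa\varepsilon+4\delta^2/\rho).\end{aligned}$$

Young's inequality gives the second inequality,

$$\frac d{dt}\delta^2\le-\kappa v^2+\omega,\qquad \omega=2\varepsilon\delta+18m\kappa\varepsilon^2+\frac{32m\delta^4}{\kappa\rho^2}. \tag{5.6}$$

(c) Consider one window $[t_0,t_0+h]$. Let $c=10^{-3}$, and suppose that $\Delta>0$ satisfies

$$\delta(t_0)\le\Delta,\qquad \sqrt m\,h\varepsilon\le c\alpha\Delta,\qquad \sqrt m\,\Delta\le c\alpha\rho .$$

While $\delta\le2\Delta$, the relation $\kappa/h=\alpha/\theta^2$ and part (a) give

$$h\omega\le(4c+2c^2+512c^2)\,\alpha\Delta^2\le\alpha\Delta^2/200 .$$

By (5.6), $\delta^2\le(1+\alpha/200)\Delta^2$ on the whole window. With $Q^2=\int_{t_0}^{t_0+h}v^2\,dt$ we also have

$$\delta(t_0+h)^2\le\delta(t_0)^2-\kappa Q^2+\alpha\Delta^2/200 . \tag{5.7}$$

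Now apply (5.3) to $V=e(t_0)$. Lemma 2.2, with $X$ and $Y$ interchanged, and (5.5) show that for $t$ in the window,

$$\begin{aligned}\|(I-P_{X(t)})V\|&\le\frac{2\sqrt m\,\delta(t)^2}\rho+\|e(t)-e(t_0)\|\\&\le9c\alpha\Delta+2\sqrt h\,Q\le\frac{\theta\Delta}4+2\sqrt h\,Q .\end{aligned}$$

Hence $\theta\,\delta(t_0)\le\theta\Delta/4+2\sqrt h\,Q$. So either $\delta(t_0)\le\frac34\Delta$, or $\kappa Q^2\ge\alpha\Delta^2/16$. In both cases (5.7) gives $\delta(t_0+h)^2\le(1-\alpha/20)\Delta^2$, and therefore

$$\delta(t_0+h)\le\exp(-\alpha/40)\,\Delta .$$

(d) If $\delta(0)=\varepsilon=0$, then $Y=X$ by exactness. Otherwise apply (c) successively on the windows $[jh,(j+1)h]$ with

$$\Delta_j=\max\{\exp(-\alpha j/40)\,\delta(0),\ \varepsilon_*\}.$$

The claim follows because $(1+\alpha/200)^{1/2}\exp(\alpha/40)<2$. ∎

**5.3. Periodic curves.** For periodic data the turning condition is exactly what is needed.

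**Theorem 5.3.** *Let $X$ be a periodic, continuously differentiable curve in $\mathcal M$, and let $\mathcal N=\bigcap_t\mathcal T_{X(t)}$.*

*(i) If $\mathcal N=\{0\}$, then (5.3) holds with $h$ equal to the period. Hence, for all small $\varepsilon$, the solution of (5.2) with $Y(0)=X(0)$ satisfies $\sup_t\|Y-X\|=O(\varepsilon)$.*

*(ii) If $\mathcal N\ne\{0\}$, there is a $c>0$ such that for all small $\varepsilon$ some curve $A$ in $\mathcal M$ satisfies*

$$A(0)=X(0),\qquad\|\dot A-\dot X\|\le\varepsilon,\qquad\sup_t\|A-X\|\ge c\sqrt\varepsilon .$$

*Every exact method therefore has error at least $c\sqrt\varepsilon$ on some data of the form (1.2).*

*(iii) If $\dot X(t_0)$ is regular at a single time $t_0$, for some $S$, then $\mathcal N=\{0\}$.*

*Proof.* (i) The left-hand side of (5.3) is a quadratic form in $V$. It does not depend on $t$, and its kernel is $\mathcal N$.

(ii) Let $V\in\mathcal N$ be a unit tensor. Let $\pi$ be the nearest point projection onto $\mathcal M$, which is smooth near the compact curve. Write

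$$\pi(X(t)+\lambda V)=X(t)+\lambda V+\phi(t,\lambda).$$

Since $V$ is tangent at every $X(t)$, both $\phi$ and $\partial_\lambda\phi$ vanish at $\lambda=0$. Thus

$$\phi(t,\lambda)=\int_0^\lambda(\lambda-u)\,D^2\pi(X(t)+uV)[V,V]\,du .$$

For some constant $K_0$, all $t$ and small $\lambda$, it follows that

$$\|\phi\|+\|\partial_t\phi\|\le K_0\lambda^2,\qquad\|\partial_\lambda\phi\|\le K_0|\lambda| . \tag{5.8}$$

Put $\lambda_0=\sqrt{\varepsilon/(2K_0)}$ and $\lambda(t)=\lambda_0\tanh(\varepsilon t/(4\lambda_0))$, and let $A(t)=\pi(X(t)+\lambda(t)V)$. For small $\varepsilon$,

$$\|\dot A-\dot X\|\le\tfrac\varepsilon4(1+K_0\lambda_0)+K_0\lambda_0^2\le\varepsilon,\qquad \sup_t\|A-X\|\ge\lambda_0/2 .$$

An exact method returns $Y=A$ for these data.

(iii) Suppose that $V\in\mathcal N$ is a unit tensor. Near $t_0$ the unfoldings of $\dot X(t)$ at the nodes of $S$ have constant rank. So $H_{\dot X(t)}$ is continuous there, and $\dot X(t)$ remains regular.

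For fixed $\lambda$, the curve $Y_\lambda=\pi(X+\lambda V)$ satisfies $\dot Y_\lambda-\dot X=O(\lambda^2)$ by (5.8). Hence $(I-P_{Y_\lambda})\dot X=O(\lambda^2)$, and (3.4) gives

$$\sin\angle(X(t),Y_\lambda(t))=O(\lambda^2)\qquad\text{for }t\text{ near }t_0 .$$

As $Y_\lambda=X+\lambda V+O(\lambda^2)$, this forces $X(t)\in\mathbb RV$ for all such $t$. Then $\dot X(t_0)$ is a multiple of $X(t_0)$, which contradicts $s(\dot X(t_0))>0$. ∎

## 6. Implementation and examples

**6.1. Implementation.** The operator $I-H_Z$ is an average of orthogonal projectors of rank $4k_\tau^2-1$. After truncated singular value decompositions of the unfoldings in $S$, computing $g$ and $w$ is therefore an eigenvalue problem of size less than $4\sum_{\tau\in S}k_\tau^2$. In the TT case of Theorem 4.4, two unfoldings suffice for any order $d$.

Equation (5.2) needs no decomposition of $\dot A$. Each $F_\tau$ is formed from products of $\dot A^{(\tau)}$ with the factors of $Y^{(\tau)}$, and its $\tau$-unfolding has rank at most $2k_\tau$. The numerical constants above have not been optimized, and no numerical experiments are reported here.

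**6.2. Example 1: Three independent positions.** Suppose that at some node $\tau$ the unfoldings of $X(t_1),X(t_2),X(t_3)$ have linearly independent column spaces and linearly independent row spaces. In adapted bases, a tensor tangent at $X(t_j)$ is supported in block row $j$ and block column $j$. No block lies in all three of these crosses, so $\mathcal N=\{0\}$.

Thus (5.2) also corrects errors for matrices along periodic curves of this kind. The distinction is that for matrices the position is revealed only over time, while for the tensors of Section 4 the direction is revealed at one instant.

**6.3. Example 2: Frozen leaves.** Let $d=3$ in the HT format, and suppose that the three leaf subspaces do not move, as in the experiment of [11, Section 7.3]. Their tensor product is then contained in every $\mathcal T_{X(t)}$, and (5.3) fails. A small constant error in the core leaves no trace in the residual. Some hypothesis on the motion is therefore unavoidable.

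The results of Section 5 also need $\varepsilon$ to be small relative to $\rho$. They do not cover the crossing of retained and discarded singular values observed in [11, Section 7.4].
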